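# Tight rates for averaged and post-processed iterates in multi-player games

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich, Pattathil and Daskalakis (2020) proved that the last iterate of the optimistic gradient (OG) algorithm converges at rate $O(1/\sqrt T)$ in smooth monotone games, and that no $p$-SCLI algorithm has a faster last iterate. We determine how much can be gained by reporting some other point. In two-player zero-sum games the averaged iterate has total gap $O(1/T)$. We show that in monotone games with $2\le K\le T$ players its worst-case total gap is $\Theta(\frac KT\log\frac{2T}K)$, and that no function of the trajectory of any $p$-SCLI does better. For the gradient gap, the optimal rate is $\Theta(1/\sqrt{T(S+1)})$ when the trajectory is followed by $S\le T$ rounds of arbitrary, randomized, parallel gradient queries. This holds already in two-player zero-sum games with a Lipschitz Hessian. Linear games cannot give these lower bounds. Our instances hide a nonlinear perturbation in a region that the trajectory circles but never enters.

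## 1 Introduction

Consider $K$ players who repeatedly play a smooth monotone game, each observing the gradient of its own cost. A standard learning rule for this setting is the *optimistic gradient (OG)* algorithm with a constant step size [Pop80]. Golowich, Pattathil and Daskalakis [GPD20] showed that its $T$th iterate is within $O(1/\sqrt T)$ of equilibrium in two measures. The *gradient gap* is the norm of the players' joint gradient. The *total gap* is the sum of their gains from unilateral deviations. The same paper proves a matching lower bound for the last iterate of every *$p$-SCLI*, that is, every linear $p$-step rule with constant coefficients.

This rate is usually read as the price of insisting on the last iterate. The lower bound uses bilinear games, where the average of the OG iterates converges at rate $O(1/T)$ in both measures. Section 4 of [GPD20] accordingly motivates its restriction to last iterates by an $O(1/T)$ bound on the total gap of the average. That bound, taken from [MOP20], concerns two-player zero-sum games. It does not say what happens in the multi-player games to which the last-iterate theorem applies, or in the gradient gap. Moreover, averaging is only one way to use a trajectory. One could also reweight it, extrapolate it, fit a model of the game to it, or use it to start a faster solver. We therefore ask:

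$$\textit{How good an equilibrium can be extracted, by any means, from } T \textit{ steps of a stationary learning rule?}\tag{$\star$}$$

**Table 1.** Worst-case rates in smooth monotone games with $2\le K\le T$ players. The Lipschitz constant, the initial distance and the deviation radius are set to 1. The lower bounds in the middle two rows hold for every $p$-SCLI, and the upper bounds use OG.

| Reported point | Gradient gap | Total gap |
|---|---|---|
| Last iterate of OG [GPD20, GTG22, COZ22] | $\Theta(1/\sqrt T)$ | $O(\sqrt{K/T})$ |
| Average, or the best function of the trajectory (**this paper**) | $\Theta(1/\sqrt T)$ | $\Theta\big(\frac KT\log\frac{2T}{K}\big)$ |
| Best point after $S\le T$ more rounds of queries (**this paper**) | $\Theta\big(1/\sqrt{T(S+1)}\big)$ | $\Omega\Big(\frac KT\log\big(1+\sqrt{\tfrac{T}{K(S+1)}}\big)\Big)$ |
| Last iterate of anchored, non-stationary methods [YR21, LK21, CZ23] | $O(1/T)$ | $O(\sqrt K/T)$ |

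### 1.1 Our contributions

We answer ($\star$) in a model that puts no computational restriction on the extraction. A *post-processor* sees all iterates and gradients of all players, makes $S$ further rounds of gradient queries, and outputs any point.

- Theorem 1 gives a lower bound on the total gap for every $p$-SCLI and every post-processor. It shows that the $O(1/T)$ rate of averaging fails by a factor $\log T$ with two general-sum players, and by a factor $K\log(2T/K)$ with $K$ players. With $T$ players, the trajectory guarantees only a constant total gap.
- Theorem 2 gives the lower bound $\Omega(1/\sqrt{T(S+1)})$ on the gradient gap. It uses two-player zero-sum games that satisfy both smoothness assumptions of [GPD20]. For $S=0$, the last iterate of OG is therefore optimal, up to a constant, among all functions of the trajectory. Reaching the optimal rate $O(1/T)$ takes $\Omega(T)$ further rounds, which is as many as starting over.
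- Theorem 3 gives upper bounds. They match Theorem 2 for every $S\le T$. They match Theorem 1 for $S=0$, and for all other $S\le T$ outside one narrow range, where a logarithmic factor remains.

As in [GPD20], the constants in the lower bounds depend on the algorithm, and the action sets are unconstrained.

### 1.2 Related work

**Last iterates.** The closest work is [GPD20], together with its predecessor [GPDO20] on the extragradient (EG) algorithm. Both use the SCLI framework of [ASS16]. Their hard instance is a slow rotation, which also appears in [GY19] and is the starting point of our construction. The second-order smoothness assumption in the upper bound of [GPD20] was removed in [GTG22, COZ22]. Time-varying coefficients give faster last iterates, through anchoring [Dia20, YR21, LK21, CZ23] or, in bilinear games, through step-size schedules [WZCL26].

**Averaged iterates.** Averages of EG and OG solve monotone variational inequalities in the weak (Minty) sense at rate $O(1/T)$, and have duality gap $O(1/T)$ in two-player zero-sum games [Nem04, HIMM19, MOP20]. It is known that a weak solution gives a gradient bound with a square-root loss (see [Dia20]). The analogous $O(1/\sqrt T)$ bound for Cesàro means of nonexpansive maps is classical (see [FK22]). For games with linear utilities, [CLWZ25] converts average-iterate guarantees into last-iterate ones.

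**Oracle lower bounds.** For an arbitrary function of the trajectory, the best earlier lower bound we know is the $\Omega(1/T)$ bound for general first-order methods [Nem04, OX21, YR21]; see [Del26] for randomized methods. Changing an instance away from the queried points goes back to [NY83], and random rotations are a standard tool against randomized algorithms (e.g., [WS16]). Our task is to find the largest such change that preserves monotonicity, and to make it survive $S$ rounds of queries.

## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. In a $K$-player game, player $k$ chooses $z_k\in\mathbb R^{n_k}$ and has a twice continuously differentiable cost $f_k(z)$, where $z=(z_1,\dots,z_K)$. Write $F(z)=(\nabla_{z_1}f_1(z),\dots,\nabla_{z_K}f_K(z))$. The game is *monotone* if $\langle F(z)-F(z'),z-z'\rangle\ge0$ for all $z,z'$. Then each $f_k$ is convex in $z_k$, and the Nash equilibria are the zeros of $F$.

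**Gap functions.** The *gradient gap* at $z$ is $\|F(z)\|$. The *total gap* with deviation radius $R$ is
$$\mathrm{TGap}^R(z)=\sum_{k=1}^K\Big(f_k(z)-\min_{\|z_k'-z_k\|\le R}f_k(z_k',z_{-k})\Big).$$
This is [GPD20, Definition 3] with the deviation sets centered at $z$. Every summand is nonnegative and nondecreasing in $R$. By convexity and Cauchy–Schwarz,
$$\mathrm{TGap}^R(z)\le R\sqrt K\,\|F(z)\|.\tag{1}$$

**Stationary algorithms.** A *$p$-SCLI* $\mathcal A$ is given by real numbers $\alpha_j,\beta_j$. From initial points $z^{(-p+1)},\dots,z^{(0)}$ it generates
$$z^{(t)}=\sum_{j=0}^{p-1}\Big(\alpha_jF(z^{(t-p+j)})+\beta_jz^{(t-p+j)}\Big),\qquad t\ge1.$$
OG is the 2-SCLI $z^{(t+1)}=z^{(t)}-2\eta F(z^{(t)})+\eta F(z^{(t-1)})$.

Put $q(\rho)=\rho^p-\sum_j\beta_j\rho^j$ and $\alpha(\rho)=\sum_j\alpha_j\rho^j$. We call $\mathcal A$ *degenerate* if $q(1)=q'(1)=0\ne\alpha(1)$. OG is not degenerate. Degenerate methods diverge exponentially on some strongly monotone linear games (see the proof of Lemma 7).

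An *$(\ell,D)$-instance* consists of a monotone game with $\ell$-Lipschitz $F$ and initial points that all lie within distance $D$ of some equilibrium $z^*$.

**Definition (Post-processor).** An *$S$-round post-processor* is a randomized algorithm, defined in every dimension, that receives $(z^{(t)},F(z^{(t)}))_{-p<t\le T}$. In each of $S$ adaptive rounds it evaluates $F$ at $m$ points of its choice. It then outputs an arbitrary point $\hat z$. The number $m$ may be as large as desired, but may not depend on the dimension.

Every averaging or extrapolation scheme is a 0-round post-processor. Evaluating many candidates and keeping the one with the smallest gradient takes one round.

## 3 Lower bounds for post-processed $p$-SCLIs

Our main result concerns the total gap. Throughout, $c_{\mathcal A}>0$ depends only on $p$ and the numbers $\ell\alpha_j$ and $\beta_j$.

**Theorem 1 (Total gap).** *Fix $\ell,D>0$ and a $p$-SCLI $\mathcal A$. Let $T\ge1$, $0\le S\le T$ and $K\ge2$. For every $S$-round post-processor there is a $K$-player $(\ell,D)$-instance with $C^\infty$ costs on which, with probability at least $9/10$,*
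$$\mathrm{TGap}^R(\hat z)\ \ge\ c_{\mathcal A}\,\frac{K\ell D^2}{T}\,\log\left(1+\frac RD\sqrt{\frac{T}{K(S+1)}}\right)\qquad\text{for all }R\in(0,D].\tag{2}$$
*If $S+1\le T^{2/3}$, the Jacobian $\partial F$ can also be made $(\ell/D)$-Lipschitz, at the cost of replacing $T$ by $T^{2/3}$ inside the logarithm.*

In particular, under both smoothness assumptions of [GPD20], the total gap with $R=D$ is $\Omega(K\ell D^2\log T/T)$ whenever $K(S+1)\le\sqrt T$.

Dividing (2) by $R$, using (1) and letting $R\to0$ bounds the gradient gap from below in general-sum games. The next theorem obtains the same bound in the most favorable class.

**Theorem 2 (Gradient gap).** *Fix $\ell,D>0$ and a nondegenerate $p$-SCLI $\mathcal A$. Let $T\ge1$ and $0\le S\le T$. For every $S$-round post-processor there is a two-player zero-sum $(\ell,D)$-instance, with $C^\infty$ costs and $(\ell/D)$-Lipschitz $\partial F$, on which, with probability at least $9/10$,*
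$$\|F(\hat z)\|\ \ge\ \frac{c_{\mathcal A}\,\ell D}{\sqrt{T(S+1)}}.$$

**Remark (Scope).** As in [GPD20, Theorem 7], the instance specifies the initial points. For OG they may be taken equal. Both theorems also hold for EG and the proximal point method with constant step size. If the output lies in the affine hull of the trajectory, three coordinates per player suffice. Appendix A.5 justifies these statements.

### 3.1 Proof overview: perturbing the center of a spiral

The full proofs are in Appendix A. Here we treat $\ell$ and $D$ as constants.

On a bilinear game with frequency $\nu\approx1/\sqrt T$, a stationary method circles the equilibrium at constant distance for $T$ steps. This remains true after adding strong monotonicity $\mu\approx1/T$. Points far from the center have gradient gap $\Omega(\nu)$, so a post-processor that wants to beat the last iterate must output a point near the center. The trajectory has never been there.

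We use the slack $\mu$ to change the game near the center. Give player 1 an extra coordinate $a$, initially $0$, and add $\psi(v)^2H(a)$ to its cost. Here $v$ is player 2's position on the spiral, and $\psi$ is a bump function that vanishes along the trajectory. The game stays monotone provided that
$$H'(a)^2\lesssim\mu H''(a).$$
This is the exp-concavity inequality, and its extremal solutions are logarithms: $H(a)\approx-\mu\log(1+a/\delta)$. The Lipschitz bound allows $\delta\approx\sqrt\mu$. At the center, player 1 then has a gradient of size $1/\sqrt T$ and can gain $\log T/T$ by deviating. The zero-sum construction keeps the large gradient but not the logarithm.

A post-processor could repair this by moving $a$. To prevent that, we let $a=\langle e,x\rangle$ for a high-dimensional $x$ and add the coupling $\langle y,(I-Q)x\rangle$, where player 2 controls $y$ and $Q$ is a random orthogonal matrix. Moving $a$ without giving player 2 a large gradient requires spreading $x$ along the orbit $(Q^je)_j$. In $S$ rounds, a post-processor can follow any orbit for only $O(S)$ steps. This yields the factor $1/\sqrt{S+1}$.

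Finally, we split each player into $\lfloor K/2\rfloor$ players who act through a normalized sum. The dynamics are unchanged, and each of these players has the same profitable deviation.

## 4 Matching upper bounds for OG

Let $\bar z=\frac1T\sum_{t=1}^Tz^{(t)}$.

**Theorem 3.** *Run OG with $\eta\le1/(4\ell)$ on a $K$-player $(\ell,D)$-instance. There is a constant $C$, depending only on $\eta\ell$, such that:*

1. *For all $R\in(0,D]$,* $\ \mathrm{TGap}^R(\bar z)\le C\,\frac{K\ell D^2}{T}\log\Big(1+\frac RD\sqrt{\frac TK}\Big)$.
2. *For $0\le S\le T$, a deterministic post-processor with at most $S$ queries finds $\hat z$ with $\|F(\hat z)\|\le C\ell D/\sqrt{T(S+1)}$. For $S\le1$ it outputs $\bar z$.*

The proof is in Appendix B. Combining it with Theorems 1 and 2 gives the following.

**Corollary 4 (Averaged iterate).** *For OG with $\eta=1/(4\ell)$ and $2\le K\le T$, the worst-case values over $K$-player $(\ell,D)$-instances are*
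$$\mathrm{TGap}^D(\bar z)=\Theta\Big(\frac{K\ell D^2}{T}\log\frac{2T}K\Big),\qquad\|F(\bar z)\|=\Theta\Big(\frac{\ell D}{\sqrt T}\Big).$$
*No function of the trajectory improves either order.*

For general $S$, write $M=TR^2/(KD^2)$ and measure the total gap in units of $K\ell D^2/T$. Theorem 1, Theorem 3 and (1) place the best achievable value between constant multiples of
$$\log\Big(1+\sqrt{\tfrac M{S+1}}\Big)\qquad\text{and}\qquad\min\Big\{\log(1+\sqrt M),\ \sqrt{\tfrac M{S+1}}\Big\}.$$
These have the same order when $S+1\ge M$, and when $S+1\le M^{1-\gamma}$ for a fixed $\gamma>0$.

When $S=0$ and $M\le1$, the value is of order $\sqrt KR\ell D/\sqrt T$, which the last iterate already attains. For example, take $R=D/\sqrt K$, so that the joint deviation has norm at most $D$. Then $\sqrt T$ players are enough to remove the whole advantage of averaging.

## 5 Discussion

We have shown that the $1/\sqrt T$ gradient-gap rate of [GPD20] limits the information in the entire trajectory, and we have determined how much of the advantage of averaging remains in the total gap. Three questions are left open. First, for $M^{1-o(1)}\le S+1\le o(M)$ our total-gap bounds differ by a factor of at most $O(\log M)$. Second, under a Lipschitz Jacobian, our bound for $R=D$ and $S=0$ is tight for $K\le T^{2/3-\gamma}$, and we do not know the exact rate for larger $K$. Third, our constants depend on the algorithm, so the theorems do not address coefficients tuned to the horizon $T$.

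## A Proofs for Section 3

We first work with two players and with Lipschitz constants and distances of order one. We rescale and add players in Section A.4. The letters $c$ and $C$, with or without numerical subscripts, denote positive absolute constants.

### A.1 The two games

Let $0<\mu\le\nu^2\le1$. Let $e\in\mathbb R^d$ be a unit vector, let $Q$ be a $d\times d$ orthogonal matrix, and put $B=I-Q$. Player 1 chooses $(u,x)\in\mathbb R^2\times\mathbb R^d$, and player 2 chooses $(v,y)\in\mathbb R^2\times\mathbb R^d$. Write $z=(u,x,v,y)$, $a=\langle e,x\rangle$, and
$$f_0(z)=\frac\mu2\big(\|u\|^2+\|x\|^2-\|v\|^2-\|y\|^2\big)+\nu\langle u,v\rangle+\langle y,Bx\rangle.$$
We use two games, each with its own perturbation $h$:

- **Game I** has $f_1=f_0+h(v,a)$ and $f_2=-f_0$.
- **Game II** has $f_1=-f_2=f_0+h(u,a)$.

In both games,
$$F(z)=\big(\mu u+\nu v+\nabla_uh,\ \ \mu x+B^\top y+(\partial_ah)e,\ \ \mu v-\nu u,\ \ \mu y-Bx\big).\tag{3}$$
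Apart from the terms in $h$, this is $\mu I$ plus a skew-symmetric linear map of norm at most 2. In particular,
$$\langle F(z),z\rangle=\mu\|z\|^2+\langle\nabla_uh,u\rangle+a\,\partial_ah.\tag{4}$$
We will use the standard fact that a continuous strongly monotone operator has a zero. Dotted letters denote tangent directions.

**The perturbation in Game I.** Fix three $C^\infty$ functions:

- $\psi:\mathbb R^2\to[0,1]$ equals 1 for $\|v\|\le1/2$ and 0 for $\|v\|\ge1$.
- $b:\mathbb R\to(0,\infty)$ is nonincreasing, is constant on $(-\infty,-1]$, and equals $1/(1+s)$ for $s\ge-1/2$.
- $b_0:\mathbb R\to\mathbb R$ is nondecreasing, vanishes on $[0,\infty)$, and has derivative 1 on $(-\infty,-1/2]$.

For $\delta\in[\nu,1]$ and $\varepsilon=c_1\mu$, set
$$h(v,a)=\varepsilon\int_0^{a/\delta}\big(b_0(s)-\psi(v)^2b(s)\big)\,ds.$$

**Lemma 5.** *For a sufficiently small $c_1\le1$, Game I has the following properties.*

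1. *$F$ is monotone and $C$-Lipschitz, and it has a zero of norm at most 1. If $\delta\ge\nu^{2/3}$, then $\partial F$ is $C$-Lipschitz.*
2. *$\partial_ah(v,0)=0$ whenever $\|v\|\ge1$.*
3. *If $\|v\|\le1/2$, $a\le\delta$ and $t\ge0$, then $h(v,a)-h(v,a+t)\ge\varepsilon\log(1+t/(2\delta))$.*

*Proof.* Evaluating $b$ and $b_0$ at $s=a/\delta$, we have
$$\partial_ah=\frac\varepsilon\delta(b_0-\psi^2b),\qquad\partial_a^2h=\frac\varepsilon{\delta^2}(b_0'+\psi^2|b'|),\qquad\nabla_v\partial_ah=-\frac{2\varepsilon}\delta\,\psi\,b\,\nabla\psi.$$
The first formula gives item 2.

For $s\ge-1/2$ we have $b^2=|b'|$. For $s\le-1/2$ the function $b$ is bounded and $b_0'=1$. Thus $b^2\le C(|b'|+b_0')$ everywhere. Since $\psi\le1$, it follows that
$$\|\nabla_v\partial_ah\|^2\le C_1\varepsilon\,\partial_a^2h.$$
For $c_1\le1/C_1$, completing the square in $\dot a=\langle e,\dot x\rangle$ gives
$$\langle\partial F(z)\dot z,\dot z\rangle=\mu\|\dot z\|^2+\dot a^2\partial_a^2h+\dot a\langle\nabla_v\partial_ah,\dot v\rangle\ge\mu\|\dot z\|^2-\frac{C_1\varepsilon}4\|\dot v\|^2\ge\frac\mu2\|\dot z\|^2.$$
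So $F$ is strongly monotone and has a zero $z^*$.

The quantity $a\,\partial_ah=\varepsilon s(b_0-\psi^2b)$ is nonnegative for $s\le0$ and at least $-\varepsilon$ for $s\ge0$. By (4), $\|z^*\|^2\le\varepsilon/\mu\le1$. The first derivatives of $\partial_ah$ are bounded by $C\varepsilon/\delta^2$, and its second derivatives by $C\varepsilon/\delta^3$. Since $\varepsilon\le\nu^2$, item 1 follows.

For item 3, we have $\psi(v)=1$, and convexity in $a$ gives
$$h(v,a)-h(v,a+t)\ge h(v,\delta)-h(v,\delta+t)=\varepsilon\log\Big(1+\frac t{2\delta}\Big).\qquad\square$$

**The perturbation in Game II.** Let $\chi$ be the convolution of $s\mapsto\max\{|s|,1/2\}$ with an even $C^\infty$ probability density supported in $[-1/4,1/4]$. Put $n(w)=\chi(\|w\|)$ on $\mathbb R^2$. This function is convex and $C^\infty$, and its derivatives of each positive order are bounded. Also $n(w)\ge\|w\|$, with equality for $\|w\|\ge1$.

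Fix a $C^\infty$ function $\varphi:\mathbb R^3\to[0,1]$ that is supported in the closed unit ball and equals 1 on the ball of radius $1/2$. With $\kappa=c_2\sqrt\mu$, set
$$\Psi(u,a)=\sum_{j=1}^2\big(n(u_j-5,a)+n(u_j+5,a)-10\big),\qquad h(u,a)=\Psi(u,a)-\kappa\,a\,\varphi(u,a).$$

**Lemma 6.** *For a sufficiently small $c_2\le1$, there is a number $\delta=c_3\kappa$ such that Game II has the following properties.*

1. *$F$ is monotone, $F$ and $\partial F$ are $C$-Lipschitz, and $F$ has a zero of norm at most 1. Moreover $\|\nabla_uh\|\le C_2$.*
2. *$\nabla h(u,0)=0$ whenever $1\le\|u\|\le4$.*
3. *If $\|u\|\le1/2$, $a\le\delta$ and $0\le t\le\delta$, then $h(u,a)-h(u,a+t)\ge\kappa t/2$.*

*Proof.* The derivatives of $h$ of orders one to three are bounded by absolute constants. This gives the Lipschitz bounds and the bound on $\nabla_uh$.

The function $\Psi$ is convex, and it is nonnegative by the triangle inequality. It vanishes at $(u,0)$ for $\|u\|\le4$, so its gradient vanishes there too. This gives item 2.

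On the unit ball of $\mathbb R^3$,
$$\nabla^2\Psi[(\dot u,\dot a),(\dot u,\dot a)]=\sum_{j=1}^2\sum_{\pm}\frac{\big(a\dot u_j-(u_j\pm5)\dot a\big)^2}{\|(u_j\pm5,a)\|^3}\ \ge\ \frac{a^2\|\dot u\|^2+\dot a^2}{216}.\tag{5}$$
Indeed, the denominators are at most $6^3$. For each $j$, the two numerators sum to $2(a\dot u_j-u_j\dot a)^2+50\dot a^2$, which is at least $a^2\dot u_j^2+48\dot a^2$.

The Hessian form of $\kappa a\varphi$ vanishes outside the unit ball. Inside, its absolute value is at most
$$Cc_2\sqrt\mu\,\big(|a|\|\dot u\|^2+|\dot a|\|\dot u\|+\dot a^2\big)\le2Cc_2\big(\mu\|\dot u\|^2+a^2\|\dot u\|^2+\dot a^2\big).$$
For small $c_2$, (5) therefore shows that the Hessian form of $h$ is everywhere at least $-\frac\mu2\|\dot u\|^2$. Hence $h$ is convex in $a$, and $F$ is strongly monotone.

Let $w=(u,a)$. By convexity, $\langle\nabla\Psi(w),w\rangle\ge\Psi(w)\ge0$. On the unit ball, integrating (5) in $a$ gives $\Psi\ge a^2/432$. Also, $|\langle\nabla(a\varphi),w\rangle|$ is at most $C|a|$ on the unit ball and is zero outside it. Thus
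$$\langle\nabla h(w),w\rangle\ge\min_a\big(a^2/432-C\kappa|a|\big)\ge-\mu$$
for small $c_2$. By (4), the zero of $F$ has norm at most 1.

Finally, $\partial_ah(u,0)=-\kappa$ for $\|u\|\le1/2$, and $0\le\partial_a^2h\le C$. With $\delta=\kappa/(4C)$ we get $\partial_ah(u,a)\le-\kappa/2$ for all $a\le2\delta$. This gives item 3. $\square$

From now on we take
$$\mu=\theta\nu^2,\qquad\theta=\min\{1,1/(4C_2)\}.$$

### A.2 The trajectory avoids the perturbation

**Lemma 7.** *For every $p$-SCLI $\mathcal A$ there is $\nu_{\mathcal A}\in(0,1/8]$ with the following property. Let $T\ge1$, $\nu=\nu_{\mathcal A}/\sqrt T$ and $\lambda=\mu+i\nu$. There are complex numbers $\zeta$ and $(u^{(t)})_{-p<t\le T}$ such that:*

1. *$(\zeta+u^{(t)})_t$ is a trajectory of $\mathcal A$ for the operator $w\mapsto\lambda(w-\zeta)$ on $\mathbb C$.*
2. *$|u^{(t)}|\ge1$ for all $t$, and $|u^{(t)}|\le4$ for $t\le0$.*
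3. *If $\mathcal A$ is nondegenerate, then $|u^{(t)}|\le4$ for all $t$.*

*Proof.* The constant sequence $u^{(t)}=2$ satisfies item 1 exactly when $q(1)(\zeta+2)=2\lambda\alpha(1)$. This can be solved for $\zeta$ if $q(1)\ne0$ or $\alpha(1)=0$.

Suppose then that $q(1)=0\ne\alpha(1)$. We take $\zeta=0$ and $u^{(t)}=2\rho^t$, where $\rho$ solves $q(\rho)=\lambda\alpha(\rho)$. Let $j\ge1$ be the multiplicity of the root 1 of $q$. Near 1 we can write $q/\alpha=A\,\omega^j$, where $A\neq0$ is real and $\omega$ is holomorphic with $\omega(1)=0$ and $\omega'(1)=1$. Let $w$ be the principal $j$th root of $\lambda/A$. For small $\nu$,
$$\rho=\omega^{-1}(w)=1+w+O(|w|^2)$$
is a solution. The implicit constants depend only on $\mathcal A$.

If $j=1$, then $|\rho|^2=1+2\mu/A+O(\nu^2)=1+O(\nu_{\mathcal A}^2/T)$. For small $\nu_{\mathcal A}$ this gives $|\rho|^t\in[1/2,2]$ for all $-p<t\le T$.

If $j\ge2$, the method is degenerate. Since $\mu\le\nu$, we have $|\arg(\lambda/A)|\le3\pi/4$, and so $|\arg w|\le3\pi/8$. Thus $|\rho|>1$ for small $\nu$. Since $\rho\to1$ as $\nu\to0$, we also have $|\rho|^t\in[1/2,1]$ for $-p<t\le0$. $\square$

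Identify $\mathbb R^2$ with $\mathbb C$ and consider a point $z=(u,0,iu,0)$. By (3) and item 2 of Lemmas 5 and 6,
$$F(z)=(\lambda u,0,i\lambda u,0)$$
provided that $|u|\ge1$ in Game I, or $1\le|u|\le4$ in Game II.

Translate the game by $(\zeta,0,i\zeta,0)$. Then
$$z^{(t)}=\big(\zeta+u^{(t)},\,0,\,i(\zeta+u^{(t)}),\,0\big)$$
is a trajectory of $\mathcal A$ in Game I. It is also a trajectory in Game II if $\mathcal A$ is nondegenerate. The initial points are within $4\sqrt2+1<7$ of the equilibrium. Neither these iterates nor their gradients depend on $Q$. Below we use the untranslated coordinates of (3).

### A.3 Few rounds reveal only short orbits

Let $Q$ be Haar distributed on the orthogonal group, and put $N=2S+1$. By (3), a query at $(u,x,v,y)$ can be answered from $Qx$ and $Q^\top y$.

**Lemma 8.** *Fix $S$, $m$ and $\gamma>0$. Consider a randomized algorithm that starts with no information about $Q$. In each of $S$ rounds it applies $Q$ to $m$ vectors and $Q^\top$ to $m$ vectors. It then outputs $x,y\in\mathbb R^d$. If $d$ is large enough in terms of $S,m,\gamma$, then with probability at least $9/10$,*
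$$|\langle w',Q^Nw\rangle|\le\gamma\|w\|\|w'\|\quad\text{for }w,w'\in\{e,x,y\},\qquad|\langle e,Q^je\rangle|\le\gamma\quad\text{for }1\le j\le2N.\tag{6}$$

*Proof.* Condition on the algorithm's random seed. Write $\Pi_W$ for the orthogonal projection onto $W$. The subspaces $W,V,E$ below, and all exponents, are bounded in dimension or size in terms of $S$ and $m$. We write $o(1)$ for a random matrix whose expected norm tends to 0 as $d\to\infty$, uniformly over algorithms.

At any time, the history determines a subspace $W$ and the restriction of $Q$ to $W$. We call $P=Q\Pi_W$ the *state*. A *forward step* reveals $Q$ on a subspace $V\perp W$ determined by the history. A *backward step* reveals $Q^\top$ on such a subspace orthogonal to $QW$. One round is simulated by one step of each kind. By invariance of Haar measure and induction on the steps, conditionally on the history, $Q$ restricted to $W^\perp$ is a uniformly random isometry onto $(QW)^\perp$.

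Consider a forward step. The new state is $P'=P+\Delta$, where $\Delta=Q\Pi_V$. The image of each unit vector of $V$ is uniform on the unit sphere of $(QW)^\perp$. Hence, for any subspace $E$ determined before the step,
$$\mathbb E\big[\|\Pi_E\Delta\|^2\mid\text{history}\big]\le\frac{\dim V\cdot\dim E}{d-\dim W},\qquad\text{so}\qquad\Pi_E\Delta=o(1).\tag{7}$$
Taking $E=W\oplus V$ gives $P'\Delta=o(1)$, that is, $(P')^2=P'P+o(1)$. States have norm at most 1, so iterating gives
$$(P')^{j+1}=P'P^j+o(1)\qquad(j\ge0).\tag{8}$$

By (8), $P^j=o(1)$ implies $(P')^{j+1}=o(1)$. The same implication holds for a backward step, because that is a forward step for $Q^\top$, whose state is $Q^\top\Pi_{QW}=P^\top$. The initial state is 0. After $2S$ steps the state therefore satisfies $P^N=o(1)$.

Next, let $P$ be the state at some stage, and let $E$ be determined by the history at that stage. We claim that
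$$\Pi_EQ^j\Pi_E=\Pi_EP^j\Pi_E+o(1)\qquad(j\ge1).\tag{9}$$
To see this, make $j$ further forward steps that reveal $Q$ on $E,QE,\dots,Q^{j-1}E$ in turn. The resulting state $\tilde P$ satisfies $\tilde P^j\Pi_E=Q^j\Pi_E$. In each of these steps, (8) and then (7) give
$$\Pi_E(P')^j=\Pi_EP'P^{j-1}+o(1)=\Pi_EP^j+o(1).$$
This proves (9).

Apply (9) to the algorithm's final state with $E=\mathrm{span}\{e,x,y\}$ and $j=N$. Apply it also to the initial state with $E=\mathrm{span}\{e\}$ and $1\le j\le2N$. In each case the right side is $o(1)$, and Markov's inequality gives (6). $\square$

Let $\Pi$ denote the orthogonal projection onto $e^\perp$.

**Lemma 9.** *Suppose that (6) holds with $\gamma=1/(20N)$, and put $\Gamma=\|Bx\|+\|\Pi B^\top y\|$. Then*
$$\|x\|+\|y\|\le6N\Gamma,\qquad|\langle e,x\rangle|\le2\sqrt N\,\Gamma.$$
*Moreover, there is a unit vector $\xi$ with $\langle e,\xi\rangle\ge1/(2\sqrt N)$ and $|\langle y,B\xi\rangle|\le\Gamma$.*

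*Proof.* Let $e_N=\sum_{j=0}^{N-1}Q^{-j}e$ and $\xi_0=\sum_{j=-N}^{N-1}Q^je$. By (6),
$$\|e_N\|^2\le2N,\qquad1.8N\le\|\xi_0\|^2\le2.2N,\qquad\langle e,\xi_0\rangle\ge0.9.$$

We have $x-Q^Nx=\sum_{j=0}^{N-1}Q^jBx$. Its inner product with $x$ gives $(1-\gamma)\|x\|\le N\|Bx\|$, so $\|x\|\le2N\|Bx\|$. Its inner product with $e$ gives
$$|\langle e,x\rangle|\le\gamma\|x\|+\|e_N\|\|Bx\|\le2\sqrt N\|Bx\|.$$

Write $B^\top y=se+w$ with $w=\Pi B^\top y$. Since $B\xi_0=Q^{-N}e-Q^Ne$,
$$|s\langle e,\xi_0\rangle+\langle w,\xi_0\rangle|=|\langle y,B\xi_0\rangle|\le2\gamma\|y\|.$$
Thus $|s|\le3\gamma\|y\|+2\sqrt N\|w\|$. Next, $y-Q^{-N}y=se_N+\sum_{j=0}^{N-1}Q^{-j}w$. Its inner product with $y$ gives
$$(1-\gamma)\|y\|\le\sqrt{2N}\,|s|+N\|w\|\le0.22\|y\|+4N\|w\|.$$
Hence $\|y\|\le6N\|w\|$.

Finally, $\xi=\xi_0/\|\xi_0\|$ satisfies $\langle e,\xi\rangle\ge0.9/\sqrt{2.2N}\ge1/(2\sqrt N)$ and $|\langle y,B\xi\rangle|\le2\gamma\|y\|\le\|w\|$. $\square$

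### A.4 Proofs of Theorems 1 and 2

Take $\nu=\nu_{\mathcal A}/\sqrt T$. Since $N\le3T$ and $\nu_{\mathcal A}\le1/8$,
$$6N\mu\le1/2,\qquad\nu\sqrt N\le1.\tag{10}$$
The trajectory does not depend on $Q$, so Lemma 8 applies to the post-processor. By averaging over $Q$, there is a fixed $Q$ for which the output $\hat z=(u,x,v,y)$ satisfies the conclusion of Lemma 9 with probability at least $9/10$. We fix this $Q$ and work on this event.

**Lemma 10.** *Let $r>0$ and $\sigma=\mathrm{TGap}^r(\hat z)/r+\mu r/2$. Suppose that $\sigma\le\min\{\nu,\delta\}/(8\sqrt N)$.*

1. *In Game I, $7r\sigma\ge\varepsilon\log\big(1+r/(4\delta\sqrt N)\big)$.*
2. *In Game II, if $r\le\delta$, then $7\sigma\ge\kappa/(4\sqrt N)$.*

*Proof.* No unilateral deviation of length $r$ gains more than $r\sigma-\mu r^2/2$. Player 2's cost is quadratic with Hessian $\mu I$ in its own action. The same holds for player 1's cost under changes of $x$ orthogonal to $e$. Deviating against the gradient in these variables gives
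$$\|\mu v-\nu u\|\le\sigma,\qquad\|\mu y-Bx\|\le\sigma,\qquad\|\Pi(\mu x+B^\top y)\|\le\sigma.\tag{11}$$
Let $G=\sup\|\nabla_uh\|$, which is 0 in Game I and at most $C_2$ in Game II. Deviating in $u$ gives $\|\mu u+\nu v\|\le\sigma+G$.

*The output is near the center.* We have
$$(\mu^2+\nu^2)u=\mu(\mu u+\nu v)-\nu(\mu v-\nu u),\qquad(\mu^2+\nu^2)v=\nu(\mu u+\nu v)+\mu(\mu v-\nu u).$$
In Game I this gives $\|v\|\le2\sigma/\nu\le1/2$. In Game II it gives $\|u\|\le2\sigma/\nu+\theta G\le1/2$.

*The coordinate $a$ is small.* By (11), Lemma 9 and (10),
$$\Gamma\le2\sigma+\mu(\|x\|+\|y\|)\le2\sigma+\Gamma/2.$$
Therefore $\Gamma\le4\sigma$, $\ \mu\|x\|\le2\sigma$, and $|a|\le8\sqrt N\sigma\le\delta$.

*Player 1 deviates along $\xi$.* Replace $x$ by $x+r\xi$. This raises $a$ by $t=r\langle e,\xi\rangle\in[r/(2\sqrt N),r]$. It raises $f_0$ by
$$r\mu\langle x,\xi\rangle+\mu r^2/2+r\langle y,B\xi\rangle\le6r\sigma+\mu r^2/2.$$
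The net gain is at most $r\sigma-\mu r^2/2$, so $h$ decreases by at most $7r\sigma$. The two claims now follow from item 3 of Lemma 5 and of Lemma 6. $\square$

**Rescaling.** Choose $C_0$ to be at least seven times all the Lipschitz bounds in Lemmas 5 and 6, and let $s=D/7$. Replace each cost by $(\ell s^2/C_0)f_k(z/s)$. The new operator is $(\ell s/C_0)F(z/s)$. It is $\ell$-Lipschitz, and its Jacobian is $(\ell/D)$-Lipschitz in the cases where those lemmas bound the Lipschitz constant of $\partial F$.

Running $\mathcal A$ on the new game is equivalent to running the $p$-SCLI with coefficients $(\ell\alpha_j/C_0,\beta_j)$ on the old one. We apply Lemma 7 to the latter method, which is degenerate exactly when $\mathcal A$ is. The result is an $(\ell,D)$-instance. Gradient gaps are multiplied by $\ell s/C_0$, radii by $s$, and total gaps by $\ell s^2/C_0$.

*Proof of Theorem 2.* Use Game II, where $\kappa$ and $\delta$ are absolute multiples of $\nu$. Whether or not the hypothesis of Lemma 10 holds, we get $\sigma\ge c\nu/\sqrt N$ for every $r\le\delta$. By (1), $\sigma\le\sqrt2\|F(\hat z)\|+\mu r/2$. Letting $r\to0$ gives $\|F(\hat z)\|\ge c\nu_{\mathcal A}/\sqrt{2TN}$. Rescaling completes the proof. $\square$

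*Proof of Theorem 1.* Use Game I with any $\delta\in[\nu,1/\sqrt N]$, and put
$$L(r)=\varepsilon\log\Big(1+\frac r{4\delta\sqrt N}\Big).$$
If the hypothesis of Lemma 10 holds, then $r\sigma\ge L(r)/7$. If it fails, then $\sigma>\nu/(8\sqrt N)\ge\varepsilon/(8\delta\sqrt N)$, and so $r\sigma\ge L(r)/2$. In both cases,
$$\mathrm{TGap}^r(\hat z)\ge L(r)/7-\mu r^2/2.$$
For $r\le1$ we have $L(r)\ge\varepsilon\log(1+r/4)\ge c_1\mu r/5$. Hence $\mathrm{TGap}^r(\hat z)\ge L(r)/14$ for $r\le c_1/35$. The total gap is nondecreasing in $r$, and $L$ is concave with $L(0)=0$. Therefore
$$\mathrm{TGap}^r(\hat z)\ge cL(r)\qquad\text{for all }0<r\le7.\tag{12}$$

We now pass to $K$ players. Let $J=\lfloor K/2\rfloor$. Replace player 1 by $J$ players with actions $X_1,\dots,X_J$, and player 2 by $J$ players with actions $Y_1,\dots,Y_J$. Put $X=J^{-1/2}\sum_jX_j$ and $Y=J^{-1/2}\sum_jY_j$. Members of the first group have cost $f_1(X,Y)$, and members of the second have cost $f_2(X,Y)$. If $K$ is odd, add a player with zero cost who stays at 0 and affects nobody.

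The map $U(X,Y)=J^{-1/2}(X,\dots,X,Y,\dots,Y)$ is a linear isometry, and the new operator is $z\mapsto UF(U^\top z)$. It is monotone and has the same Lipschitz bounds. Moreover, $Uz^*$ is an equilibrium and $(Uz^{(t)})_t$ is a trajectory.

A post-processor for the new game with output $z'$ yields one for the two-player game with output $U^\top z'$ and the same number of rounds. We choose $d$ and $Q$ for the latter. A deviation of length $R$ by one player moves $X$ or $Y$ by $R/\sqrt J$, so
$$\mathrm{TGap}^R(z')=J\cdot\mathrm{TGap}^{R/\sqrt J}(U^\top z').$$
After rescaling, (12) with $r=7R/(D\sqrt J)$ gives
$$\mathrm{TGap}^R(z')\ge c\,K\ell D^2\nu^2\log\Big(1+\frac{R}{D\,\delta\sqrt{K(S+1)}}\Big).$$
Here we used $J\ge K/3$ and $JN\le K(S+1)$.

The choice $\delta=\nu\le T^{-1/2}$ is allowed by (10) and gives (2). If $S+1\le T^{2/3}$, the choice $\delta=\nu^{2/3}\le T^{-1/3}/4$ is also allowed. By item 1 of Lemma 5, it gives the second statement. $\square$

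### A.5 Variants

The proofs use the learning rule only through Lemma 7. They apply to any rule whose query points keep the form $(u,0,iu,0)$ with $1\le|u|\le4$.

For EG, one step multiplies $u$ by $1-\eta\lambda+\eta^2\lambda^2$, and the extrapolated point is $(1-\eta\lambda)u$. For the proximal point method the multiplier is $(1+\eta\lambda)^{-1}$. All three factors have modulus $1+O(\nu^2)$, so the required bounds hold for $T$ steps from $u^{(0)}=2$.

For OG with $u^{(-1)}=u^{(0)}=2$, let $\rho$ be the root from Lemma 7 and let $\rho'=O(\nu)$ be the other root. Then
$$u^{(t)}=2(1-\tau)\rho^{t+1}+2\tau(\rho')^{t+1},\qquad\tau=\frac{\rho-1}{\rho-\rho'}=O(\nu).$$
The required bounds again hold for small $\nu_{\mathcal A}$. Every convex combination of these iterates is within $2D$ of $z^{(0)}$. So the lower bound for averages also holds for the deviation sets of [GPD20, Corollary 6], which are the balls of radius $3D$ around the initial actions.

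Finally, an output in the affine hull of the trajectory has $x=y=0$. The conclusion of Lemma 9 then holds with $d=N=1$, $Q=1$ and $\xi=e$. Each player therefore needs only three coordinates.

## B Proofs for Section 4

We start with the standard weak-solution bound for the average (cf. [HIMM19, MOP20]), and include a proof to cover our initial conditions.

**Lemma 11.** *In the setting of Theorem 3, let $\epsilon=46D^2/(\eta T)$. Then $\|\bar z-z^*\|\le4D$, and*
$$\langle F(z),\bar z-z\rangle\le\epsilon\qquad\text{whenever }\|z-\bar z\|\le4D.\tag{13}$$

*Proof.* Write $g_t=F(z^{(t)})$ and $w_t=z^{(t)}+\eta g_{t-1}$, so that $w_{t+1}=w_t-\eta g_t$. For every $z$,
$$2\eta\langle g_t,z^{(t)}-z\rangle=\|w_t-z\|^2-\|w_{t+1}-z\|^2+\eta^2\|g_t-g_{t-1}\|^2-\eta^2\|g_{t-1}\|^2.$$
For $t\ge1$,
$$\|g_t-g_{t-1}\|^2\le\eta^2\ell^2\|2g_{t-1}-g_{t-2}\|^2\le\tfrac12\|g_{t-1}\|^2+\tfrac18\|g_{t-2}\|^2.$$
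Summing and using $\eta\|g_{-1}\|\le D/4$, we get for every $n\ge1$
$$2\eta\sum_{t=1}^n\langle g_t,z^{(t)}-z\rangle+\|w_{n+1}-z\|^2+\frac{3\eta^2}8\sum_{t=0}^{n-1}\|g_t\|^2\le\|w_1-z\|^2+\frac{D^2}{128}.\tag{14}$$

Since $w_1=z^{(0)}+\eta g_{-1}-\eta g_0$, we have $\|w_1-z^*\|\le3D/2$. At $z=z^*$ the first sum in (14) is nonnegative. Hence $\|w_t-z^*\|\le1.51D$ and $\eta\|g_{t-1}\|\le2.46D$ for all $t\ge1$. All iterates, and thus $\bar z$, lie within $4D$ of $z^*$.

If $\|z-\bar z\|\le4D$, then $\|w_1-z\|\le9.5D$. Monotonicity gives $\langle F(z),z^{(t)}-z\rangle\le\langle g_t,z^{(t)}-z\rangle$, so (14) with $n=T$ proves (13). $\square$

*Proof of Theorem 3.* Apply (13) at $z=\bar z-sF(\bar z)/\|F(\bar z)\|$ with $s=D/\sqrt T$, assuming $F(\bar z)\neq0$. This gives $s\|F(\bar z)\|-\ell s^2\le\epsilon$, and so
$$\|F(\bar z)\|\le C\ell D/\sqrt T.\tag{15}$$

*Part 1.* Let $G_k=\|\nabla_{z_k}f_k(\bar z)\|$, and let $\xi$ be a unit vector supported on player $k$'s coordinates. For $0<s\le R$, monotonicity and (13) give
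$$-\frac{d}{ds}f_k(\bar z+s\xi)=-\langle F(\bar z+s\xi),\xi\rangle\le\min\{G_k,\epsilon/s\}\le\frac{2\epsilon G_k}{\epsilon+sG_k}.$$
Integrating, player $k$ gains at most $2\epsilon\log(1+RG_k/\epsilon)$. Since $\sum_kG_k\le\sqrt K\|F(\bar z)\|$, concavity of the logarithm gives
$$\mathrm{TGap}^R(\bar z)\le2K\epsilon\log\Big(1+\frac{R\|F(\bar z)\|}{\epsilon\sqrt K}\Big).$$
Part 1 follows from (15) and the inequality $\log(1+Cs)\le C\log(1+s)$ for $C\ge1$.

*Part 2.* For $S\le1$, use (15). For $S\ge2$ we regularize around $\bar z$, in the manner of [Nes12], and use the following result.

> **[LK21, Theorem 4.1, monotone case.]** If $\Phi$ is monotone and $L$-Lipschitz with a zero $w^*$, then $n$ iterations of the fast extragradient method from $w_0$ use at most $2n$ evaluations and produce $w_n$ with $\|\Phi(w_n)\|\le2L\|w_0-w^*\|/n$.

Let $n=\lfloor S/2\rfloor$, $\omega=\ell/n$ and $\Phi(z)=F(z)+\omega(z-\bar z)$. This operator is $2\ell$-Lipschitz and $\omega$-strongly monotone. Let $w^*$ be its zero, so that $F(w^*)=\omega(\bar z-w^*)$, and put $\Delta=\|\bar z-w^*\|$.

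Monotonicity of $F$ gives $\langle\bar z-w^*,w^*-z^*\rangle\ge0$. Hence $\Delta\le\|\bar z-z^*\|\le4D$, and (13) at $z=w^*$ gives $\omega\Delta^2\le\epsilon$.

Run $n$ iterations on $\Phi$ from $\bar z$, and call the result $\hat z$. Then $\|\Phi(\hat z)\|\le4\omega\Delta$, and strong monotonicity gives $\|\hat z-w^*\|\le4\Delta$. Therefore
$$\|F(\hat z)\|\le\|\Phi(\hat z)\|+\omega\|\hat z-\bar z\|\le9\omega\Delta\le9\sqrt{\frac{\ell\epsilon}n}\le\frac{C\ell D}{\sqrt{T(S+1)}}.\qquad\square$$
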